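\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KS}{\mathsf{KS}}
\newcommand{\hist}{\mathsf{Hist}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}

\begin{document}
\title{The Number of Graphs with a Given Histogram:\\ Matching Bounds for Almost Every Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a rooted graph $F$ whose root is not isolated, and a distribution $p$ on $[0,1]$ with density bounded away from zero and infinity. How many $n$-vertex graphs have a normalized $F$-degree distribution within Kolmogorov--Smirnov distance $\delta$ of $p$? Stein Ioushua and Shayevitz bounded this number, under regularity conditions, by two different maximum entropy problems. We show that for almost every $\delta$ above the feasibility threshold its logarithm is $n^2\Psi(\delta)+O(n\log n)$, where $\Psi$ is the value of a single maximum entropy problem. For unlabeled graphs, this error order cannot be reduced in general. For the same radii, random graphs on $k$ vertices approximate $\Psi(\delta)$ to within $O(\log k/k)$.
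\end{abstract}

\section{Introduction}
Fix a small rooted graph $F$, and record for each vertex of a large graph the number of copies of $F$ rooted there. The empirical distribution of these \emph{$F$-degrees} summarizes the local structure of the graph. Stein Ioushua and Shayevitz~\cite{SS} asked how many graphs have approximately the same summary. They defined an \emph{$F$-histogram} to be the set of graphs whose normalized $F$-degree distribution lies in a Kolmogorov--Smirnov (KS) ball of radius $\delta$. The center $p$ of the ball has a density bounded away from zero and infinity.

Their main theorem places the exponent of the histogram size between two maximum entropy problems over random graphs on $k$ vertices. These problems constrain finitely many subgraph densities, with tolerances $\Omega(\delta e^{-1/\delta})$ and $O(\delta)$ respectively, so a gap remains at fixed $\delta$. The theorem also requires regularity conditions on the optimizers, and its dimension $k$ comes from Szemer\'edi's lemma.

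\textbf{Contribution and techniques.} We keep the assumption on $p$, and let $F$ be any graph whose root is not isolated. For almost every radius above the feasibility threshold, we prove matching bounds with no assumption on the optimizers. The logarithm of the histogram size is determined up to $O(n\log n)$, an order that is attained for unlabeled graphs. For the same radii, accuracy $\eps$ in the exponent is reached in dimension $k=O(\eps^{-1}\log\eps^{-1})$, in place of a tower of exponentials.

For the upper bound, we split the histogram into $e^{O(n\log n)}$ classes and take the mean adjacency matrix of each. This matrix may violate the constraints, because the edges in a class are dependent. But dependence also reduces the entropy of the class. We show that this reduction exceeds the cost of repairing the violation, up to $O(n\log n)$.

For the lower bound, independent sampling is too coarse, since it moves the normalized $F$-degrees by about $n^{-1/2}$. We instead start from a very large optimizer of a penalized problem, and repeatedly discard half of its vertices. The optimality conditions let us cancel the first-order error of each step. We then round to graphs while nearly preserving the linearized constraints.

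\textbf{Motivation.} The logarithm of the histogram size is the length of an optimal fixed-length lossless description of a graph in it. In the method of types for sequences, the corresponding length is an entropy plus a small redundancy, and the size of the redundancy controls finite-length estimates. Our theorem gives a statement of this form for graphs.

\textbf{Organization.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. The main result appears in Section~\ref{sec:main}. Section~\ref{sec:types} develops the tools, and Section~\ref{sec:proof} proves the theorem. Section~\ref{sec:disc} lists what remains open. Three technical proofs are given in the Appendix.

\section{Related work}\label{sec:related}
For ordinary degrees, Barvinok~\cite{Bar} showed that maximum entropy counts $n\times n$ binary matrices with given margins up to a factor $e^{O(n\log n)}$. Barvinok and Hartigan~\cite{BH} obtained an asymptotic formula for graphs with tame degree sequences. There the constraints are linear in the edges. For general $F$, the closest result we know is~\cite[Theorem 1]{SS}.

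The large deviation principle of Chatterjee and Varadhan~\cite{CV} gives limiting exponents at continuity points of the relevant variational problem. Dembo and Lubetzky~\cite{DL} and Dhara and Sen~\cite{DS} prove such statements under edge and degree constraints. The same reasoning identifies the histogram exponent at continuity points, so we do not claim this qualitative limit as new. Our contribution is the error terms in $n$ and $k$.

Quantitative mean-field estimates for subgraph counts go back to Chatterjee and Dembo~\cite{CD}. They were applied to constrained models by Yin~\cite{Yin}, and improved by Eldan~\cite{El} and Augeri~\cite{Au}. Augeri's bound gives an error $O(n^{3/2})$ for the log-partition function of a fixed combination of subgraph counts. A histogram instead imposes a hard constraint at each of the $n$ vertices.

We borrow three ideas. Charging the movement of conditional means to entropy is familiar from correlation rounding and stochastic localization~\cite{JKR,El2}. Counting by optimizing random logistic weights is due to Barvinok and Samorodnitsky~\cite{BS}. Repeated balanced halving is a standard method in discrepancy theory~\cite{Mat}.

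\section{Preliminaries and Notation}\label{sec:prelim}
Logarithms are natural. We write $h$ for the binary entropy, $\kl$ for the binary relative entropy, $\logit s=\log\frac{s}{1-s}$, and $\eps_n=(\log n)/n$. The distance $\KS$ is the supremum distance between distribution functions. An average over an index is denoted by $\avg$. For a vector or matrix, $\|\cdot\|$ is the \emph{root mean square} of its entries, and $\|\cdot\|_{\op}$ is the usual operator norm.

Let $\cS_n$ be the set of symmetric $n\times n$ matrices with zero diagonal and entries in $[0,1]$. We call its elements \emph{weighted types}. Graphs on $[n]$ are its binary elements. A type $S$ also defines a random graph with independent edges, with law $\mathbb P_S$ and entropy $H(S)=\sum_{i<j}h(s_{ij})$. For a random graph $G$, let $\mathsf D(G\|S)$ be the relative entropy of its law with respect to $\mathbb P_S$. An inequality $S\ge c_0$ refers to off-diagonal entries.

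For a partition of $[n]$, let $\Pi$ be the matrix that averages a vector over each part. We use two known results.

\emph{Weak regularity.} For every $\eta>0$ there is $q=q(\eta)$ such that every graph $G$ on $[n]$ has a partition into at most $q$ parts with
\begin{equation}\label{eq:FK}
\|G-\Pi G\Pi\|_{\op}\le\eta n.
\end{equation}
Frieze and Kannan~\cite{FK} prove this for the normalized cut norm. The form above follows from $\|Z\|_{\op}^4\le\operatorname{tr}Z^4\le4n^4\|Z\|_\square$, valid for symmetric $Z$ with entries in $[-1,1]$~\cite[Lemma 8.12]{Lov}.

\emph{Hypercontractivity}~\cite{Bon}. A polynomial $f$ of degree at most $m$ in independent uniform signs satisfies $\|f\|_{L^q}\le(q-1)^{m/2}\|f\|_{L^2}$ for $q\ge2$.

\section{Problem Setting and Main Result}\label{sec:main}
Let $F$ have $r$ vertices and root $o$. For $S\in\cS_n$ and a uniformly random injection $\phi:V(F)\to[n]$, put
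\[
d_i(S)=\E\Big[\prod_{e\in E(F)}s_{\phi(e)}\ \Big|\ \phi(o)=i\Big].
\]
For a graph, this is the $F$-degree of $i$ divided by its value in the complete graph. Let $p_S$ be the empirical distribution of $d_1(S),\dots,d_n(S)$. As in~\cite{SS}, $\hist(p,F,\delta,n)$ is the set of $n$-vertex graphs $G$ with $\KS(p_G,p)\le\delta$. Our $k$-vertex maximum entropy problem is
\[
\Psi_k(\delta)=\max\{H(S)/k^2:\ S\in\cS_k,\ \KS(p_S,p)\le\delta\}.
\]
A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its $F$-degree at $x_o$ is the integral of $\prod_{ww'\in E(F)}W(x_w,x_{w'})$ over the other variables. Let $p_W$ be the law of this degree for uniform $x_o$, and define
\[
\Psi(\delta)=\sup\Big\{\tfrac12\iint h(W):\ \KS(p_W,p)\le\delta\Big\}.
\]
Infeasible problems have value $-\infty$. The \emph{feasibility threshold} is $\delta_0=\inf\{\delta:\Psi(\delta)>-\infty\}$. For $F$ and $p$ as below, constant graphons show that $\delta_0\le1/2$.

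Call $\delta\in(\delta_0,1)$ a \emph{Lipschitz radius} if $|\Psi(x)-\Psi(\delta)|=O(|x-\delta|)$ as $x\to\delta$. Since $\Psi$ is monotone, Lebesgue's differentiation theorem shows that almost every $\delta\in(\delta_0,1)$ is a Lipschitz radius.

\begin{thm}\label{thm:main}
Let $F$ be a rooted graph whose root is not isolated, and let $p$ have a density on $[0,1]$ bounded away from zero and infinity. For every Lipschitz radius $\delta$, and hence for almost every $\delta\in(\delta_0,1)$, there are $C$ and $n_0$, depending only on $F,p,\delta$, such that for all $n,k\ge n_0$,
\begin{align}
\big|\log|\hist(p,F,\delta,n)|-n^2\Psi(\delta)\big|&\le Cn\log n,\label{eq:main1}\\
|\Psi_k(\delta)-\Psi(\delta)|&\le C\,\frac{\log k}{k}.\label{eq:main2}
\end{align}
This holds for both labeled and unlabeled graphs. If $\delta<\delta_0$, the histogram is empty for all large $n$.
\end{thm}

\begin{remark}
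For unlabeled graphs the error order in \eqref{eq:main1} is attained, for every such $F$ and $p$, on an interval of radii. Indeed, when $\delta$ is close to $1$ the graphon $W\equiv1/2$ is feasible, so $\Psi$ is locally constant and equal to $\frac12\log2$. There are only $(1+o(1))2^{\binom n2}/n!$ unlabeled graphs. Hence $\log|\hist|\le n^2\Psi(\delta)-(1-o(1))n\log n$.
\end{remark}

\begin{remark}\label{rem:all}
Histograms increase with $\delta$. Thus for \emph{every} $\delta\in(\delta_0,1)$, the theorem places all limit points of $n^{-2}\log|\hist|$ in $[\Psi(\delta^-),\Psi(\delta^+)]$. This interval is a single point for all but countably many radii.
\end{remark}

The labeled and unlabeled counts differ by a factor of at most $n!$, so we work with labeled graphs. Fix $b\ge1$ such that the density of $p$ lies in $[1/b,b]$. Fix a Lipschitz radius $\delta$ and a corresponding Lipschitz constant $L\ge1$. As $\Psi$ is bounded above, we may assume that the Lipschitz bound also holds for all $x\ge\delta$. Unless stated otherwise, positive constants $c,C$ depend only on $F,p,\delta$ and may change between lines. We always take $n$ sufficiently large.

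\section{Weighted Types}\label{sec:types}
Define $d_*(S)=\E\prod_{e\in E(F),\,o\notin e}s_{\phi(e)}$, with no conditioning on $\phi$. Up to $O(1/n)$, this is the $F$-degree of a vertex joined to all others. Also put
\[
\tau_i(S)=\avg_j(1-s_{ij})\in[1/n,1],\qquad \omega_i(S)=1+\log(1/\tau_i(S)).
\]
The polynomials $d_i$ and $d_*$ are multilinear with nonnegative coefficients. Their partial derivatives satisfy
\begin{equation}\label{eq:der}
\partial_{ij}d_i\le C/n,\qquad \partial_{jk}d_i\le C/n^2\quad(i\notin\{j,k\}),\qquad \partial_{jk}d_*\le C/n^2.
\end{equation}
Conditioning on $\phi(o)=i$ changes $d_*$ by $O(1/n)$. Comparing the products that define $d_*$ and $d_i$ therefore gives
\begin{equation}\label{eq:def}
\begin{gathered}
-C/n\le d_*(S)-d_i(S)\le C\tau_i(S),\\
d_*(S)-d_i(S)\ge c_0^{|E(F)|}\tau_i(S)-C/n\qquad\text{if }S\ge c_0.
\end{gathered}
\end{equation}

\subsection{From the KS ball to vertex constraints}
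Let $Q$ be the quantile function of $p$, extended by $0$ to the left of $[0,1]$ and by $1$ to the right. It is $b$-Lipschitz, and its slope on $[0,1]$ is at least $1/b$. The \emph{violation} of $S\in\cS_n$ at radius $\rho$ is
\[
v_\rho(S)=\max_i\operatorname{dist}\big(d_i(S),\,[Q(i/n-\rho),Q(i/n+\rho)]\big).
\]

\begin{lem}\label{lem:basic}
Let $S\in\cS_n$.

(a) We have $\KS(p_S,p)\le\rho+bv_\rho(S)+1/n$. Conversely, if $\KS(p_S,p)\le\rho$ and $d_1(S)\le\dots\le d_n(S)$, then $v_\rho(S)=0$.

(b) We have $H(S)/n^2\le\Psi(\KS(p_S,p)+br^2/n)$.

(c) If $\KS(p_W,p)\le\rho$, there are $S_N\in\cS_N$ with $H(S_N)/N^2\to\frac12\iint h(W)$ and $v_\rho(S_N)\to0$.
\end{lem}
\begin{proof}
Moving each point of a distribution by at most $x$ changes its KS distance to $p$ by at most $bx$. If $n$ points lie in their respective intervals, so do their order statistics, and their KS distance to $p$ is at most $\rho+1/n$. This proves the first claim of (a). For the second, the empirical distribution function is at least $i/n$ at $d_i(S)$, and less than $i/n$ to its left.

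For (b), use the step graphon of $S$. Its entropy is $H(S)/n^2$, and its $F$-degree on the $i$th step is within $r^2/n$ of $d_i(S)$.

For (c), average $W$ over an $N\times N$ grid and set the diagonal to zero. The step graphons converge to $W$ in $L^1$. Hence the entropies converge, and the $F$-degree functions converge in $L^1$. It follows that $\KS(p_{S_N},p)\le\rho+o(1)$. Sort the vertices, and use (a) and the Lipschitz property of $Q$.
\end{proof}

Part (b) proves the last assertion of Theorem~\ref{thm:main} and the bound $\Psi_k(\delta)\le\Psi(\delta)+C/k$. Together with (a), it also gives
\begin{equation}\label{eq:price}
H(S)/n^2\le\Psi(\delta)+Lb\,v_\rho(S)+C/n\qquad(S\in\cS_n,\ 0\le\rho\le\delta).
\end{equation}

\subsection{Linearization}
The next lemma bounds the nonlinear part of the $F$-degrees by the relative entropy itself, rather than by its square root. We write $f'(S)[\cdot]$ and $f''(S)[\cdot,\cdot]$ for directional derivatives.

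\begin{lem}[linearization]\label{lem:lin}
Let $G$ be a random graph on $[n]$ with a nonrandom degree sequence. Let $S\in\cS_n$, and suppose that $\kappa=n^{-2}\mathsf D(G\|S)+1/n$ is finite. Put $\cE(f)=\E f(G)-f(S)-f'(S)[\E G-S]$, and let $f_y=\avg_iy_id_i$ for $y\in\mathbb R^n$.

(a) We have $|\cE(d_*)|\le C\kappa$ and
\[
|\cE(f_y)|\le C\kappa\Big(\|y\|+\max_i|y_i|\big(\tau_i(G)+\tau_i(S)\big)\Big).
\]

(b) Suppose that $S=\E G$ and $\max_i|y_i|\le1$. Suppose also that, for a fixed partition with at most $q$ parts, $G\Pi$ is nonrandom and \eqref{eq:FK} always holds, with $\eta\ge1/n$. Then $|\cE(f_y)|$ and $|\cE(d_*)|$ are at most $C(\eta\kappa+\sqrt{q\kappa/n})$.
\end{lem}
\begin{proof}
We treat $f=f_y$. The argument also covers $d_*$, by taking $y\equiv1$ and deleting the edges at the root.

List the pairs of vertices as $\pi_1,\pi_2,\dots$, and let $t(\pi)$ be the position of $\pi$. Put $X^{-1}=S$ and $X^t=\E[G\mid G_{\pi_1},\dots,G_{\pi_t}]$ for $t\ge0$. Write
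\[
X^t-X^{t-1}=\xi_tU_t+Z^t.
\]
Here $U_t$ is the adjacency matrix of the single pair $\pi_t$, $U_0=0$, $|\xi_t|\le1$, and $Z^t$ is supported on the pairs with $t(\pi)>t$. For these pairs let $k^t_\pi=\kl(X^t_\pi\|X^{t-1}_\pi)$, and otherwise let $k^t_\pi=0$. Set $V_\pi=\sum_{t\ge0}\E k^t_\pi$. For $1\le t<t(\pi)$, the martingale property gives $\E k^t_\pi=\E h(X^{t-1}_\pi)-\E h(X^t_\pi)$. The chain rule for entropy then yields
\[
\sum_\pi V_\pi=\mathsf D(G\|S)\le n^2\kappa.
\]
The second derivative of $\kl(\cdot\|s)$ at $x$ is $1/(x(1-x))$, so
\begin{equation}\label{eq:pinsker}
(Z^t_\pi)^2\le k^t_\pi,\qquad (Z^t_\pi)^2\le2(2-X^t_\pi-X^{t-1}_\pi)k^t_\pi.
\end{equation}
Apply Taylor's formula to each increment. The linear terms have mean zero for $t\ge1$, and $f''[U_t,U_t]=0$ by multilinearity. Thus
\begin{equation}\label{eq:taylor}
|\cE(f)|\le\sum_{t\ge0}\E\Big(\sup_X|f''(X)[U_t,Z^t]|+\sup_X|f''(X)[Z^t,Z^t]|\Big),
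\end{equation}
where $X$ ranges over the segment from $X^{t-1}$ to $X^t$. Moreover,
\[
|f''(X)[Y,Z]|\le\sum_{e\ne e'}\E_\phi|y_{\phi(o)}Y_{\phi(e)}Z_{\phi(e')}|.
\]
We bound the contribution of each ordered pair $e,e'$ of edges of $F$.

Given $\phi(e')$, the pair $\phi(e)$ takes each value with probability at most $C/n$. By Cauchy--Schwarz, the mixed terms in \eqref{eq:taylor} contribute at most
\begin{equation}\label{eq:mixed}
\E\,\E_\phi\big|y_{\phi(o)}Z^{t(\phi(e))}_{\phi(e')}\big|\le\|y\|\Big(\frac Cn\E_\phi V_{\phi(e')}\Big)^{1/2}\le C\|y\|\sqrt{\kappa/n}.
\end{equation}
This is at most $C\|y\|\kappa$. Now consider the quadratic terms. If one of the edges, say $e'$, avoids $o$, their contribution is at most
\[
\big(\E_\phi\, y_{\phi(o)}^2V_{\phi(e')}\big)^{1/2}\big(\E_\phi V_{\phi(e)}\big)^{1/2}\le C\|y\|\kappa.
\]
If both edges contain $o$, it is at most $C\avg_i|y_i|\sum_t\E(\avg_j|Z^t_{ij}|)^2$. Since $\tau_i(X^t)=\tau_i(G)$ for $t\ge0$, the second bound in \eqref{eq:pinsker} gives
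\[
(\avg_j|Z^t_{ij}|)^2\le4\big(\tau_i(G)+\tau_i(S)\big)\avg_jk^t_{ij}.
\]
Summing proves (a).

In (b), every $X$ in \eqref{eq:taylor} lies in the convex hull of the support of $G$, and so satisfies \eqref{eq:FK}. We claim that for such $X$,
\begin{equation}\label{eq:hess}
|f''(X)[Z,Z]|\le C\big(\eta\|Z\|^2+\|Z\|\,\|Z\Pi\|\big).
\end{equation}
Fix $e\ne e'$. After exchanging them if necessary, $e'=ww'$ with $w\notin e\cup\{o\}$. Up to a bounded factor, the corresponding term is an average over \emph{all} maps $\phi$, if we place the adjacency matrix of $K_n$ on each non-edge of $F$. That matrix also satisfies \eqref{eq:FK}.

For each $w''\notin\{w,w'\}$ in turn, replace the matrix $Y$ on the pair $ww''$ by $\Pi Y\Pi$. To bound the error, fix the images of all vertices except $w,w''$. What remains is a bilinear form in $Y-\Pi Y\Pi$, whose two vectors are bounded entrywise by $|Z_{\phi(e')}|$ and $|Z_{\phi(e)}|$. By \eqref{eq:FK} and Cauchy--Schwarz, each replacement costs at most $\eta\|Z\|^2$. Afterwards, every factor except $Z_{\phi(e')}$ depends on $\phi(w)$ only through its part. We may therefore replace that factor by $(Z\Pi)_{\phi(w')\phi(w)}$. Cauchy--Schwarz now gives \eqref{eq:hess}.

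Finally, $(X^t-X^{t-1})\Pi=0$, so $\sum_t\|Z^t\Pi\|^2\le\sum_t\|U_t\Pi\|^2\le q/n$. Also $\sum_t\E\|Z^t\|^2\le2\kappa$. These bounds, with \eqref{eq:taylor}--\eqref{eq:hess}, prove (b).
\end{proof}

\subsection{Repair and rounding}
Lemma~\ref{lem:lin} controls averages, whereas $v_\rho$ is a maximum. To pass from one to the other we edit individual rows. Fix $\rho\in[\delta/2,\delta]$ and $v\ge0$, and put
\begin{equation}\label{eq:lu}
l_i=Q(i/n-\rho)-v,\qquad u_i=Q(i/n+\rho)+v.
\end{equation}
Note that
\begin{equation}\label{eq:gap}
u_i\ge Q(\delta/2)>0,\qquad l_n-l_i\ge\frac{n-i}{bn}\quad\text{whenever }l_i>0.
\end{equation}
Given $X\in\cS_n$ and $\eps\ge\eps_n$, call $i$ \emph{short} if $d_i(X)<l_i-\eps$. Let $\theta(X)=\avg_i(d_i(X)-u_i)_+$. For a constant $c_0\in(0,1)$, consider the conditions
\begin{align}
&d_*(X)\ge l_n-\eps,\tag{R1}\\
&\frac1n\sum_{i\text{ short}}\omega_i(X)\,(l_i-d_i(X))\le\eps,\tag{R2}\\
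&\|X-S\|_{\op}\le n\sqrt\eps\quad\text{for some }S\in\cS_n\text{ with }S\ge c_0.\tag{R3}
\end{align}
The constants below do not depend on $\rho,v,\eps$. In statements that involve $c_0$, the constant $C$ may depend on it.

\begin{lem}\label{lem:short}
(a) Under (R1), $\frac1n\sum_{i\text{ short}}\omega_i(X)^4\le C$.

(b) Let $i$ be short. Let $S\in\cS_N$, where $N\ge n$, satisfy $S\ge c_0$, $d_*(S)\le d_*(X)+\eps$ and $d_j(S)\ge l_i$. Then $\tau_j(S)\le C\tau_i(X)$, and hence $\omega_i(X)\le C\omega_j(S)$.
\end{lem}
\begin{proof}
In (a), a short vertex has $l_i>0$ and $C\tau_i(X)\ge d_*(X)-d_i(X)\ge l_n-l_i$. By \eqref{eq:gap} and $\tau_i\ge1/n$, we get $\tau_i(X)\ge c(n+1-i)/n$, which suffices. In (b), $d_*(X)-d_i(X)\ge d_*(S)-d_j(S)$. Apply \eqref{eq:def} to both sides and use $\tau_i\ge1/n$ again.
\end{proof}

\begin{lem}[repair]\label{lem:repair}
(a) If $X$ satisfies (R1)--(R3), there is $X'\in\cS_n$ with
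\[
v_\rho(X')\le v+C_0\theta(X)+C\eps,\qquad H(X')\ge H(X)-n^2\big(C_0\theta(X)+C\eps\big),
\]
where $C_0$ does not depend on $c_0$.

(b) Let $\cA$ be a set of graphs with a common degree sequence and a common $F$-degree sequence, all satisfying (R1)--(R3) and $\theta\le\eps$. Then at least $|\cA|e^{-Cn^2\eps}$ graphs $G'$ have $v_\rho(G')\le v+C\eps$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:repair}.
\end{proof}

\begin{lem}[rounding]\label{lem:slice}
Let $s\in(0,1)^M$, and let $V\subseteq\mathbb R^M$ be a subspace of dimension $R$. There is a set $B$ of $R$ coordinates such that at least
\[
\tfrac12(5M^2)^{-R}\exp\Big(\sum_eh(s_e)\Big)
\]
binary vectors on $[M]\setminus B$ extend to a point $x\in[0,1]^M$ with $x-s\perp V$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:slice}.
\end{proof}

\section{Proof of Main Result}\label{sec:proof}
We first prove the upper bound in \eqref{eq:main1}. We then construct a nearly optimal type on exactly $n$ vertices, and finally turn it into many graphs.

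\subsection{The upper bound}
\begin{lem}\label{lem:upper}
$\log|\hist(p,F,\delta,n)|\le n^2\Psi(\delta)+Cn\log n$.
\end{lem}
\begin{proof}
We will choose small constants $c_0\le1/2$ and $\eta<1$, in that order. Until the last step, constants do not depend on $\eta$.

At the cost of a factor $n!$, consider only graphs with nondecreasing $F$-degrees. Choose a partition as in \eqref{eq:FK} for each. Classify the graphs by this partition, the matrix $G\Pi$, and the values $x_i=d_i(G)$ and $x_*=d_*(G)$. There are at most $e^{Cqn\log n}$ classes. Within a class the degrees are fixed, since $G\Pi$ determines them.

Let $G$ be uniform on a class $\cA$, and let $S=\E G$. Then $\mathsf D(G\|S)=H(S)-\log|\cA|$. Put $\bar\kappa=n^{-2}\mathsf D(G\|S)+\eps_n$. For large $n$ we have $q/n\le\eta^2\bar\kappa$. So Lemma~\ref{lem:lin}(b), with suitable signs $y_i$, gives
\begin{equation}\label{eq:avgerr}
\avg_i|x_i-d_i(S)|+|x_*-d_*(S)|\le C\eta\bar\kappa.
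\end{equation}
Take $\rho=\delta$ and $v=0$, so that $l_i\le x_i\le u_i$. Let $\eps=C_1\sqrt\eta\,\bar\kappa+\eps_n$, with $C_1$ large. Since $x_*\ge x_n-C/n$, the type $S$ satisfies (R1).

Split its short vertices according to whether $\omega_i=\omega_i(S)$ exceeds $\eta^{-1/2}$. By \eqref{eq:avgerr}, those with $\omega_i\le\eta^{-1/2}$ contribute at most $C\sqrt\eta\,\bar\kappa$ to the left side of (R2). Put $y_i=\omega_i$ on the other short vertices, and $y_i=0$ elsewhere. Lemma~\ref{lem:short}(a) gives $\|y\|\le C\sqrt\eta$. Also $\tau_i(G)=\tau_i(S)=e^{1-\omega_i}$, so $\max_iy_i\tau_i\le C\sqrt\eta$. By Lemma~\ref{lem:lin}(a), these vertices also contribute at most $C\sqrt\eta\,\bar\kappa$. For $C_1$ large, the total is at most $\eps/2$.

Let $X$ have off-diagonal entries $\max(s_{ij},c_0)$, and put $m=n^{-2}\sum_{i<j}(X_{ij}-s_{ij})$. Concavity gives
\[
H(X)\ge H(S)+n^2m\,h'(c_0).
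\]
Passing from $S$ to $X$ does not decrease $d_*$ or any $d_i$, and at most doubles each $\omega_i$. Hence $X$ satisfies (R1)--(R3). By \eqref{eq:der} and \eqref{eq:avgerr}, $\theta(X)\le\eps+C_2m$, with $C_2$ independent of $c_0$. Apply Lemma~\ref{lem:repair}(a), and then \eqref{eq:price} to its output:
\[
H(S)/n^2+m\,h'(c_0)\le\Psi(\delta)+(1+Lb)C_0C_2m+C\eps.
\]
Choose $c_0$ with $h'(c_0)\ge(1+Lb)C_0C_2$. Then
\[
n^{-2}\log|\cA|=H(S)/n^2-\bar\kappa+\eps_n\le\Psi(\delta)+(C\sqrt\eta-1)\bar\kappa+C\eps_n.
\]
Choose $\eta$ with $C\sqrt\eta\le1$, and sum over the classes.
\end{proof}

\subsection{Reduction to a type on $n$ vertices}
Put $\Lambda=5Lb$. For $\rho\in[\delta/2,\delta]$, define the penalized problem
\[
\Phi_n(\rho)=\max_{S\in\cS_n}\big\{H(S)/n^2-\Lambda v_\rho(S)\big\}.
\]
All estimates in this subsection and the next are uniform in $\rho$. The following lemma shows that the maximizers automatically have the regularity we need.

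\begin{lem}\label{lem:struct}
There are constants $c_0>0$ and $\gamma\in(0,1/2]$ such that every maximizer $S$ satisfies, with $\tau_i=\tau_i(S)$ and $i\ne j$,
\[
c_0\le s_{ij}<1,\qquad 1-s_{ij}\le C(\tau_i\tau_j)^\gamma,\qquad \tau_i\ge c\,\frac{n+1-i}{n}.
\]
\end{lem}
\begin{proof}
The penalty is Lipschitz and $h$ has infinite slope at $0$ and $1$, so $0<s_{ij}<1$. Use \eqref{eq:lu} with $v=v_\rho(S)$. The function $v_\rho$ is a maximum of finitely many smooth functions. Thus $\nabla H/(\Lambda n^2)$ is a convex combination of the gradients of the active ones. This gives multipliers $\lambda_i$ with
\[
\logit s_{ij}=n\sum_m\lambda_m\partial_{ij}d_m(S),\qquad\avg_i|\lambda_i|\le\Lambda.
\]
Here $\lambda_i>0$ only if $d_i(S)=l_i$, and $\lambda_i<0$ only if $d_i(S)=u_i$. By \eqref{eq:der},
\begin{equation}\label{eq:KKT}
\logit s_{ij}=\lambda_ia_{ij}+\lambda_ja_{ji}+O(1),\qquad a_{ij}=n\,\partial_{ij}d_i(S)\in[0,C].
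\end{equation}
Multiply by $s_{ij}$ and average over $j$. We have $s\logit s\ge-1$, and $\avg_js_{ij}a_{ij}=\deg_F(o)\,d_i(S)$ by homogeneity in row $i$. Hence $\lambda_id_i(S)\ge-C$. If $\lambda_i<0$, then $d_i(S)\ge Q(\delta/2)$. So $\lambda_i\ge-C$ for all $i$.

Now \eqref{eq:KKT} gives $S\ge c_0$, and consequently $a_{ij}\ge c$. With $\lambda^+=\max(\lambda,0)$, it follows that
\[
c\,e^{-C(\lambda_i^++\lambda_j^+)}\le1-s_{ij}\le C\,e^{-c(\lambda_i^++\lambda_j^+)}.
\]
At least half of the indices $j$ have $|\lambda_j|\le2\Lambda$. Therefore $\tau_i\ge ce^{-C\lambda_i^+}$. This proves the second claim, and also the third when $\lambda_i\le0$. If $\lambda_i>0$, then $l_i=d_i(S)>0$, and \eqref{eq:def} gives $C\tau_i\ge l_n-l_i-C/n$. Conclude by \eqref{eq:gap} and $\tau_i\ge1/n$.
\end{proof}

\begin{lem}[halving]\label{lem:half}
$\Phi_n(\rho)\ge\Phi_{2n}(\rho)-C\eps_n$.
\end{lem}
\begin{proof}
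See Appendix~\ref{app:half}.
\end{proof}

Lemma~\ref{lem:basic}(c) gives $\liminf_N\Phi_N(\rho)\ge\Psi(\rho)$. Since $\sum_{j\ge0}\eps_{2^jn}\le C\eps_n$, iterating Lemma~\ref{lem:half} yields
\begin{equation}\label{eq:Phi}
\Phi_n(\rho)\ge\Psi(\rho)-C\eps_n.
\end{equation}

\subsection{From a type to graphs}
\begin{lem}\label{lem:graphs}
Let $S$ attain $\Phi_n(\rho)$. Then at least $e^{H(S)-Cn\log n}$ graphs $G$ satisfy $v_\rho(G)\le v_\rho(S)+C\eps_n$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:slice} with $M=\binom n2$, and with $V$ spanned by the gradients of $d_1,\dots,d_n,d_*$ at $S$ and by the vector $(\logit s_{ij})$. In each extension, round the coordinates in $B$ to their more likely values under $\mathbb P_S$. This gives at least $e^{H(S)-Cn\log n}$ distinct graphs. At most $n+2$ coordinates are rounded, so by \eqref{eq:der} each graph satisfies
\begin{equation}\label{eq:linsmall}
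\avg_i|d_i'(S)[G-S]|+|d_*'(S)[G-S]|\le C/n.
\end{equation}
The direction of rounding ensures that
\begin{equation}\label{eq:likely}
\log\mathbb P_S(G)=-H(S)+\sum_{i<j}(G_{ij}-s_{ij})\logit s_{ij}\ge-H(S).
\end{equation}
Hoeffding's inequality on a $1/4$-net of the unit sphere gives $\mathbb P_S(\|G-S\|_{\op}>x)\le2\cdot9^ne^{-cx^2}$. By \eqref{eq:likely}, at least half of our graphs therefore have $\|G-S\|_{\op}\le C\sqrt{n\log n}$. Among these, take a largest class $\cA$ on which the degrees, the $F$-degrees and $d_*$ are constant. We still have $\log|\cA|\ge H(S)-Cn\log n$.

For $G$ uniform on $\cA$, \eqref{eq:likely} gives $\mathsf D(G\|S)\le Cn\log n$. Lemma~\ref{lem:lin}(a) and \eqref{eq:linsmall} then give
\[
\avg_i|d_i(G)-d_i(S)|+|d_*(G)-d_*(S)|\le C\eps_n.
\]
Take $v=v_\rho(S)$ and $\eps=C_1\eps_n$, with $C_1$ large. Then $l_i\le d_i(S)\le u_i$, and every graph in $\cA$ satisfies (R1), (R3) and $\theta\le\eps$.

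For (R2), put $y_i=\omega_i(G)$ on short vertices and $y_i=0$ elsewhere. By Lemma~\ref{lem:short}, $\|y\|\le C$ and $y_i(\tau_i(G)+\tau_i(S))\le C$, with $C$ independent of $C_1$. Also $y_i\le1+\log n$. Using Lemma~\ref{lem:lin}(a) and \eqref{eq:linsmall} once more, we get $\avg_iy_i(d_i(S)-d_i(G))\le C\eps_n$. Thus (R2) holds for large $C_1$, and Lemma~\ref{lem:repair}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the lower bounds remain. Let $\rho=\delta-A\eps_n$, where $A$ is a large constant. The constants $C$ below do not depend on $A$. Let $S$ attain $\Phi_n(\rho)$, and put $v=v_\rho(S)$. By \eqref{eq:Phi} and the Lipschitz property,
\[
H(S)/n^2-5Lb\,v\ge\Psi(\delta)-(LA+C)\eps_n.
\]
Comparing with \eqref{eq:price} gives $bv\le(A/4+C)\eps_n$. By Lemma~\ref{lem:basic}(a), the $F$-degree distributions of $S$ and of all graphs supplied by Lemma~\ref{lem:graphs} are within KS distance
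\[
\delta-(3A/4-C)\eps_n
\]
of $p$. Fix $A$ so that this is at most $\delta$. Then $\Psi_n(\delta)\ge H(S)/n^2$ and $\log|\hist|\ge H(S)-Cn\log n$. Since $H(S)/n^2\ge\Psi(\delta)-(LA+C)\eps_n$, both lower bounds follow.
\end{proof}

\section{Summary and Discussion}\label{sec:disc}
For a non-isolated root and a reference density bounded above and below, one maximum entropy problem gives the histogram size up to $e^{O(n\log n)}$ at every Lipschitz radius. Its $k$-vertex version has error $O(\log k/k)$ there.

We have not shown that every $\delta\in(\delta_0,1)$ is a Lipschitz radius, or even that $\Psi$ is continuous on this interval. On the possible null set of exceptions we obtain only Remark~\ref{rem:all}, and we make no claim at $\delta_0$. Our constants depend on the local Lipschitz behavior of $\Psi$, for which we give no explicit bound. It would also be interesting to find the coefficient of $n\log n$, if it exists, and the optimal rate in \eqref{eq:main2}.

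\appendix
\section{Appendix}
\subsection{Proof of the Repair Lemma}\label{app:repair}
An \emph{arc} is a cyclic interval in $[n]$. We first raise entries along one arc in each short row, and then lower entries along one arc in each row whose $F$-degree is too large. All edits are symmetric and leave the diagonal unchanged. Write $\tau_i=\tau_i(X)$ and $\omega_i=\omega_i(X)$.

\textbf{Raising.} For each short $i$ we find a number $f_i$ and an arc $I_i$ with
\begin{equation}\label{eq:arc}
\sum_{j\in I_i}(1-x_{ij})\le f_i,\qquad|I_i|\le f_i/\tau_i,
\end{equation}
such that setting row $i$ to $1$ on $I_i$ gives $d_i\ge l_i-C\eps$. By \eqref{eq:def} and (R1), the arc $[n]$ always has this last property.

By (R3), applied to the all-ones vector, at most $C\eps n$ rows have mean below $c_0/2$. For these take $I_i=[n]$ and $f_i=n$, noting that $\omega_i\le2$. For every other short row put $f_i=C_1n(l_i-d_i(X))\ge C_1n\eps$, where $C_1$ is a large constant. If $f_i\ge n\tau_i$, again take $I_i=[n]$.

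In the remaining case, fix a neighbor $w$ of $o$. For $Y\in\cS_n$, consider the product over $E(F)\setminus\{ow\}$ that uses $X$ on the edges at $o$ and $Y$ on the others. Let $g_j(Y)$ be its average over all maps with $\phi(o)=i$ and $\phi(w)=j$. For $j\ne i$ and $S$ as in (R3),
\[
n\,\partial_{ij}d_i(X)\ge g_j(X)-C/n,\qquad g_j(S)\ge c_0^{|E(F)|}(c_0/2)^r-C/n.
\]
Replace $X$ by $S$ on the non-root edges one at a time, each time fixing the images of all other vertices. By (R3), every vector $z$ satisfies $|\avg_jz_j(g_j(X)-g_j(S))|\le C\sqrt\eps\,\|z\|$. Thus $\|g(X)-g(S)\|^2\le C\eps$. It follows that all but $C_2\eps n$ indices $j$ are \emph{good}, meaning that $j\ne i$ and $\partial_{ij}d_i(X)\ge c_2/n$. The constants $c_2,C_2$ do not depend on $C_1$.

Give $j$ the mass $1-x_{ij}$. The total mass is $n\tau_i>C_1n\eps$, so for large $C_1$ the good indices carry at least half of it. By averaging, some arc of length $\lfloor f_i/\tau_i\rfloor$ has good mass at least $f_i/4$. Shorten it until its good mass lies in $[f_i/4,f_i/4+1]$. Its total mass is then at most $f_i/4+1+C_2\eps n\le f_i$. The partial derivatives of $d_i$ are nondecreasing in $X$, so filling this arc increases $d_i$ by at least $c_2f_i/(4n)\ge l_i-d_i(X)$. This is the required arc.

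Fill all the arcs to obtain $X^+$. Then $d_i(X^+)\ge l_i-C\eps$ for every $i$. By (R2), $\sum_if_i\omega_i\le Cn^2\eps$. In particular, \eqref{eq:der} gives $\theta^+:=\theta(X^+)\le\theta(X)+C\eps$. The inequality $h(x)\le(1-x)\log(1/\tau_i)+\tau_i$ and \eqref{eq:arc} show that the entropy lost is at most $\sum_if_i\omega_i$.

\textbf{Lowering.} The constants in this step do not depend on $c_0$. Put $u=Q(\delta/2)$. For each $i$ with $d_i(X^+)>u_i$, let
\[
m_i=\min\big\{n,\ \lceil2n(d_i(X^+)-u_i)/u\rceil\big\}.
\]
Setting row $i$ to zero on a uniformly random arc of length $m_i$ removes each monomial of $d_i$ with probability at least $m_i/n$. The resulting decrease of $d_i$ has mean at least $um_i/n$, and is always at most $Cm_i/n$. So it is at least $um_i/(2n)$ with probability at least $c$. Hence a fraction at least $c$ of the arcs bring $d_i$ down to $u_i$ or below. (When $m_i=n$, the full arc brings it to zero.)

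Choose one such arc uniformly for each $i$, independently. A fixed index lies in the $i$th arc with probability at most $Cm_i/n$, and $\sum_im_i\le C(n^2\theta^++n)$. By Chernoff's bound and a union bound, there is a choice for which every index lies in at most $C(n\theta^++\log n)$ arcs. Shorten each arc so that zeroing it alone leaves $d_i\in[u_i-C/n,u_i]$.

Zero all these arcs to obtain $X'$. Then $d_i(X')\le u_i$ for every $i$. By \eqref{eq:der}, the arcs of the other rows reduce $d_i$ by at most $C(\theta^++\eps_n)$. The entropy lost is at most $\sum_im_i$. Together with the raising step, this proves (a).

\textbf{Counting.} The procedure maps graphs to graphs, and the numbers $f_i,\tau_i$ are the same throughout $\cA$. An input is determined by the output, the arcs, and its own entries on the arcs. There are $n^{O(n)}$ choices of arcs, and at most $e^{Cn^2\eps}$ choices of entries on the lowering arcs. On $I_i$ the input has at most $f_i$ zeros. By \eqref{eq:arc}, this leaves at most $\tau_i^{-f_i}(1+\tau_i)^{|I_i|}\le e^{f_i\omega_i}$ choices. Each output therefore has at most $e^{Cn^2\eps}$ preimages, which proves (b).\qed

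\subsection{Proof of the Rounding Lemma}\label{app:slice}
Following~\cite{BS}, take independent logistic weights, with $\Pr(g_e\le x)=e^x/(1+e^x)$. Minimize
\[
\sum_e\big[(g_e+y_e)_+-s_ey_e\big]\qquad\text{over }y\in V.
\]
This function is convex, piecewise linear and coercive. Its minimum is thus attained at a vertex of the arrangement of hyperplanes $y_e=-g_e$ in $V$. Such a vertex $y$ is determined by the equations $y_B=-g_B$, for some set $B$ of $R$ coordinates. Almost surely $g_e+y_e\ne0$ for all $e\notin B$. The subgradient condition at $y$ says that the pattern $(\mathbf1\{g_e+y_e>0\})_{e\notin B}$ extends to some $x\in[0,1]^M$ with $x-s\perp V$.

With probability at least $1/2$, all weights satisfy $|g_e|\le\log(4M)$. There are at most $M^R$ sets $B$. We can therefore fix $B$ and $g_B$, and hence $y\in V$, such that $|y_e|\le\log(4M)$ on $B$ and the pattern extends with probability at least $\frac12M^{-R}$ over the remaining weights.

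A pattern with extension $x$ has probability $\prod_{e\notin B}e^{x_ey_e}/(1+e^{y_e})$. Since $x-s\perp y$ and $\log(1+e^{y_e})\ge s_ey_e+h(s_e)$,
\[
\prod_{e=1}^M\frac{e^{x_ey_e}}{1+e^{y_e}}=\prod_{e=1}^M\frac{e^{s_ey_e}}{1+e^{y_e}}\le\exp\Big(-\sum_eh(s_e)\Big).
\]
On the left, each factor indexed by $B$ is at least $1/(5M)$. So each extendable pattern has probability at most $(5M)^R\exp(-\sum_eh(s_e))$, and the lemma follows.\qed

\subsection{Proof of the Halving Lemma}\label{app:half}
Let $N=2n$, let $S$ attain $\Phi_N(\rho)$, and write $\tau_i=\tau_i(S)$ and $\omega_i=\omega_i(S)$. Put $U=\{i:\tau_i\ge N^{-1/2}\}$. Lemma~\ref{lem:struct} implies
\begin{equation}\label{eq:int}
\avg_i\omega_i^2\tau_i^{\gamma-1}\le C,\qquad N-|U|\le C\sqrt N.
\end{equation}

For $\sigma\in\{\pm1\}^n$, set $\alpha_{2a-1}=1+\sigma_a$ and $\alpha_{2a}=1-\sigma_a$. We will keep the vertices with $\alpha_i=2$. Define $d_i(X,\sigma)$ and $d_*(X,\sigma)$ by inserting the factor $\prod_{w\ne o}\alpha_{\phi(w)}$ into the expectations that define $d_i(X)$ and $d_*(X)$. For kept $i$, and for $*$, these are within $O(1/N)$ of the corresponding quantities for the restriction of $X$ to the kept vertices. We will take
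\[
X=S+\Delta,\qquad\Delta_{jk}=(1-s_{jk})(t_j+t_k)\quad(j\ne k),
\]
where the vector $t=T\sigma$ is chosen to cancel the first-order effect of $\sigma$.

\textbf{Step 1: the correction.} For $i\in[N]\cup\{*\}$, expand $d_i(S,\sigma)$ formally in $\sigma$, and let $\sum_aK_{ia}\sigma_a$ be its linear part. Put $J_{ij}=\sum_{k\ne j}(1-s_{jk})\partial_{jk}d_i(S)$, so that $d_i'(S)[\Delta]=\sum_jJ_{ij}t_j$. Then $|K_{ia}|\le C/N$ and $J_{*j}\le C\tau_j/N$. For distinct $i,j\in[N]$, we have $J_{ij}\le C(1-s_{ij}+\tau_j)/N$.

For $i\in[N]$, let $\bar J_{ij}=J_{ij}-J_{*j}$ and $\bar K_{ia}=K_{ia}-K_{*a}$, except that we set $\bar K_{i,\lceil i/2\rceil}=0$. The products defining $d_i$ and $d_*$ differ by the factors at the root, each of which is $1-O(\tau_i^\gamma)$. The conditioning on $\phi(o)=i$ adds an error of order $1/N\le\tau_i^\gamma$ to each conditional average. In particular, $|\partial_{jk}(d_i-d_*)|\le C\tau_i^\gamma/N^2$ when $i\notin\{j,k\}$. With Lemma~\ref{lem:struct}, this comparison gives
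\[
|\bar K_{ia}|\le\frac{C\tau_i^\gamma}N,\qquad
|\bar J_{ij}|\le\frac{C(\tau_i\tau_j)^\gamma}N\ \ (j\ne i),\qquad
c\tau_i\le\bar J_{ii}\le C\tau_i\ \ (i\in U).
\]
Write the $U\times U$ block of $\bar J$ as $D^{1/2}(I+B)D^{1/2}$, where $D$ is its diagonal. With $g_i=\tau_i^{\gamma-1/2}$, we have $|B_{ij}|\le Cg_ig_j/N$ and $\|g\|\le C$. Thus $\sum_{i,j}B_{ij}^2\le C$. The singular value decomposition gives $B=B_0+B_1$, with $\operatorname{rank}B_0\le C$ and $\|B_1\|_{\op}\le1/2$.

Let $\Theta=(I+B_1)^{-1}$, and let $\bar K_U$ consist of the rows of $\bar K$ in $U$. Define
\[
T=D^{-1/2}(B\Theta-I)D^{-1/2}\bar K_U,
\]
extended by zero rows outside $U$, and put $\Gamma=\bar K+\bar JT$. Row $i$ of $B$ has Euclidean norm at most $Cg_i/\sqrt N$. Each column of $D^{-1/2}\bar K_U$ has Euclidean norm at most $C/\sqrt N$. As $\|\Theta\|_{\op}\le2$, we obtain
\begin{equation}\label{eq:T}
|T_{ia}|\le C\tau_i^{\gamma-1}/N,\qquad|\Gamma_{ia}|\le C\tau_i^\gamma/N.
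\end{equation}
The subspace $V_0=\ker(B_0\Theta D^{-1/2}\bar K_U)$ has bounded codimension. For $\sigma\in V_0$ and $\xi=D^{-1/2}\bar K_U\sigma$, we have $(I+B)\Theta\xi=\xi$. Hence $T\sigma=-D^{-1/2}\Theta\xi$ on $U$, and $(\Gamma\sigma)_i=0$ for all $i\in U$.

\textbf{Step 2: the signs.} With $t=T\sigma$, define the linear forms
\begin{align*}
\cL_*(\sigma)&=\sum_aK_{*a}\sigma_a+\sum_jJ_{*j}t_j,\\
\cL_H(\sigma)&=N^{-2}\sum_{i<j}\big[(\alpha_i+\alpha_j-2)h(s_{ij})+h'(s_{ij})\Delta_{ij}\big].
\end{align*}
Their coefficients are $O(1/N)$, by \eqref{eq:int}, \eqref{eq:T} and the boundedness of $(1-s)h'(s)$ on $[c_0,1)$. Apply Lemma~\ref{lem:slice} at the center of the cube. A fraction at least $N^{-C}$ of all sign vectors then differ in $O(1)$ coordinates from a point of $[-1,1]^n\cap V_0\cap\ker\cL_*\cap\ker\cL_H$. These vectors satisfy
\begin{equation}\label{eq:bal}
|\cL_*(\sigma)|+|\cL_H(\sigma)|+\max_{i\in U}|(\Gamma\sigma)_i|\le C/N.
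\end{equation}

We also need a concentration bound. Let $1\le m\le r$, and suppose that $|c_{a_1\dots a_m}|\le z_{a_1}N^{-m}$, with repeated indices allowed. For every fixed $A$, uniform signs satisfy
\begin{equation}\label{eq:chaos}
\Big|\sum c_{a_1\dots a_m}\sigma_{a_1}\cdots\sigma_{a_m}\Big|\le C_A\|z\|\,\eps_n^{m/2}
\end{equation}
with probability at least $1-N^{-A}$. Indeed, mixed moments of signs are nonnegative, so the $L^2$ norm of this form is at most that of $N^{-m}(\sum z_a\sigma_a)(\sum\sigma_a)^{m-1}$. By H\"older's inequality and hypercontractivity, the latter is at most $C\|z\|N^{-m/2}$. Now use hypercontractivity with $q=A\log N$, and Markov's inequality.

Below we apply \eqref{eq:chaos} to $O(N^2)$ forms, whose coefficients depend only on $S$. Taking $A$ large, fix a $\sigma$ that satisfies \eqref{eq:bal} and all these bounds. In particular,
\[
|t_i|\le C\sqrt{\eps_n}\,\tau_i^{\gamma-1},\qquad|(\Gamma\sigma)_i|\le C\sqrt{\eps_n}\,\tau_i^\gamma.
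\]
Since $t$ vanishes outside $U$, we have $\max_i|t_i|=o(1)$. Thus $X\in\cS_N$ and $X\ge c_0/2$. By \eqref{eq:int},
\begin{equation}\label{eq:t}
\avg_i|t_i|\le C\sqrt{\eps_n},\qquad\avg_{i,j}(1-s_{ij})(t_i+t_j)^2\le4\avg_i\tau_it_i^2\le C\eps_n.
\end{equation}
Let $Y\in\cS_n$ be the restriction of $X$ to the kept vertices, in their original order.

\textbf{Step 3: entropy.} We have $H(Y)/n^2=N^{-2}\sum_{i<j}\alpha_i\alpha_jh(x_{ij})$, and
\[
h(x)=h(s)+h'(s)(x-s)-\kl(x\|s)\ge h(s)+h'(s)(x-s)-\frac{(x-s)^2}{s(1-s)}.
\]
By \eqref{eq:t}, the last terms contribute $O(\eps_n)$. By \eqref{eq:chaos}, so does the quadratic part of $N^{-2}\sum_{i<j}\alpha_i\alpha_jh(s_{ij})$. The middle terms contribute
\[
N^{-2}\sum_{i\ne j}\alpha_i\alpha_j\mu_{ij}t_i,\qquad\mu_{ij}=(1-s_{ij})h'(s_{ij}).
\]
Here $|\mu_{ij}|\le C$, and Jensen's inequality gives $\avg_{j\neq i}|\mu_{ij}|\le C\tau_i\omega_i$. Replacing $\alpha_j$ by $1$ costs $O(\sqrt{\eps_n}\avg_i|t_i|)=O(\eps_n)$, by \eqref{eq:chaos} for each $i$. Replacing $\alpha_i$ by $1$ then costs a quadratic form with coefficients $O(\tau_i^\gamma\omega_i/N^2)=O(N^{-2})$, which is again $O(\eps_n)$. What remains is $H(S)/N^2+\cL_H(\sigma)$. Hence
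\begin{equation}\label{eq:HY}
H(Y)/n^2\ge H(S)/N^2-C\eps_n.
\end{equation}

\textbf{Step 4: $F$-degrees.} By \eqref{eq:chaos}, $d_i(S,\sigma)=d_i(S)+\sum_aK_{ia}\sigma_a+O(\eps_n)$. Expand $d_i(S+\Delta,\sigma)$ in $\Delta$. The terms of degree at least two total $O(\avg_j\Delta_{ij}^2+\|\Delta\|^2)$. The linear term has the form
\[
t_iJ_{ii}(\sigma)+\sum_{j\ne i}\alpha_jt_jJ_{ij}(\sigma).
\]
Here $J_{ij}(\sigma)$ is obtained from $J_{ij}$ by inserting the weights of all non-root vertices not mapped to $j$. By \eqref{eq:chaos}, $J_{ii}(\sigma)=J_{ii}+O(\sqrt{\eps_n})$, and $J_{ij}(\sigma)=J_{ij}+O(\sqrt{\eps_n}/N)$ for $j\ne i$. Replacing these coefficients by $J_{ii}$ and $J_{ij}$ therefore costs $O(\eps_n\tau_i^{\gamma-1})$.

Next, $\sum_{j\ne i}(\alpha_j-1)t_jJ_{ij}$ is a quadratic form in $\sigma$. By \eqref{eq:T} and \eqref{eq:chaos}, it is $O(\eps_n\zeta_i)$, where
\[
\zeta_i^2=\avg_j(1-s_{ij}+\tau_j)^2\tau_j^{2\gamma-2},\qquad\avg_i\zeta_i^2\le C\avg_j\tau_j^{2\gamma-1}\le C.
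\]
The remaining terms are $\sum_aK_{ia}\sigma_a+\sum_jJ_{ij}t_j=\cL_*(\sigma)+(\Gamma\sigma)_i+O(1/N)$. Altogether, by \eqref{eq:bal} and \eqref{eq:t},
\[
|d_i(X,\sigma)-d_i(S)|\le|(\Gamma\sigma)_i|+C\big(\eps_n\tau_i^{\gamma-1}+\eps_n\zeta_i+\avg_j\Delta_{ij}^2\big).
\]
Multiply by $\omega_i$ and average over $i$. The first term contributes $O(1/N)$ on $U$, and $O(\sqrt{\eps_n/N})$ outside $U$. The next two contribute $O(\eps_n)$, by \eqref{eq:int} and Cauchy--Schwarz. So does the last, by \eqref{eq:t} and the bound $\omega_i(1-s_{ij})\le C$ for $j\ne i$. The same expansion applies to $d_*$, with no root terms and with linear part $\cL_*(\sigma)$. We conclude that
\begin{equation}\label{eq:dY}
\avg_i\omega_i|d_i(X,\sigma)-d_i(S)|+|d_*(X,\sigma)-d_*(S)|\le C\eps_n.
\end{equation}

\textbf{Step 5: repair.} Let $j(a)\in\{2a-1,2a\}$ be the kept vertex of the $a$th pair. Use \eqref{eq:lu} on $n$ vertices with $v=v_\rho(S)+b/N$. Then $l_a\le d_{j(a)}(S)\le u_a$, and $d_*(S)\ge l_n-C/N$. By \eqref{eq:dY},
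\[
\avg_a\omega_{j(a)}|d_a(Y)-d_{j(a)}(S)|+|d_*(Y)-d_*(S)|\le C\eps_n.
\]
Take $\eps=C_1\eps_n$ with $C_1$ large. Then $Y$ satisfies (R1) and $\theta(Y)\le\eps$. It satisfies (R3) with constant $c_0/2$, because $Y\ge c_0/2$. For short $a$, Lemma~\ref{lem:short}(b) gives $\omega_a(Y)\le C\omega_{j(a)}$, with $C$ independent of $C_1$. So (R2) holds as well. Lemma~\ref{lem:repair}(a) and \eqref{eq:HY} now give $Y'\in\cS_n$ with
\[
H(Y')/n^2-\Lambda v_\rho(Y')\ge H(S)/N^2-\Lambda v_\rho(S)-C\eps_n,
\]
as required.\qed

\end{document}
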